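# A Sharp Dimension Threshold for Max Probability Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage-based active learning selects $b$ of $m$ points in $\mathbb R^d$ so that the $\delta$-balls around them contain as much of the data as possible. Yehuda et al. proved that this problem, *Max Probability Cover*, is NP-hard, and solved it greedily with ratio $1-1/e$. Their hardness proof uses dimension $m$ and a distribution that need not be supported on the pool. We determine the dimension at which the greedy ratio becomes optimal for the empirical distribution. Every constant ratio above $1-1/e$ is NP-hard, under randomized reductions, already in dimension $O(\log m/\log\log m)$. If 3SAT requires randomized time $2^{n^{1-o(1)}}$, the optimal time for a $(1-\varepsilon)$-approximation is
$$\exp\big((\sqrt d/\varepsilon)^{(1+o(1))d}\big)\cdot\mathrm{poly}(m),$$
both for constant $\varepsilon<1/e$ and for $\varepsilon=d^{-\beta}$. Consequently, the best polynomial-time ratio drops from nearly $1$ to $1-1/e$ at $d=(2+o(1))\log\log m/\log\log\log m$.

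## 1 Introduction

When only a few examples can be annotated, it is natural to choose examples that lie close to most of the data. Yehuda, Dekel, Hacohen and Weinshall [1] justified this by bounding the error of the nearest-neighbor classifier by the uncovered probability plus an impurity term. For a fixed radius, minimizing their bound is the problem *Max Probability Cover*. They prove that it is NP-hard [1, Thm. 2], and their method *ProbCover* therefore runs the greedy algorithm on the empirical distribution of an embedded pool.

That theorem concerns exact optimization, uses one dimension per pool point, and does not use the empirical distribution. An embedding usually has far fewer dimensions than there are points, and in the plane the empirical problem has an approximation scheme [2]. How small must the dimension be before geometry allows one to beat the greedy ratio?

We answer this question with matching bounds. Section 2 states a reduction that encodes a circuit of size almost $(\sqrt d/\varepsilon)^d$ in $\mathbb R^d$ with coverage gap $\varepsilon$, and derives the threshold. Section 3 gives an algorithm whose running time is exponential in essentially the same quantity. The reduction is proved in full in Appendix B.

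**Relation to prior art.** The ratio $1-1/e$ is optimal for Max Coverage [3] and for maximum domination in graphs [4]. Both results transfer to balls when the dimension is unrestricted. When the candidate centers are separate from the points to be covered, the problem is APX-hard already for unit balls in $\mathbb R^3$ [5] (see also [6]). The empirical distribution is therefore essential to our threshold. Later work on *ProbCover* [7, 8] refines the error bound and the objective.

For several problems on unit ball graphs, Cáceres, Kisfaludi-Bak and Odak [9] determine the optimal dependence on $\varepsilon$ in each fixed dimension, under Gap-ETH. Their constants depend on $d$. In growing dimension, the usual method is Trevisan's [10], which gives APX-hardness in dimension $O(\log m)$ and, by padding, excludes approximation schemes in dimension $O(\log\log m)$. Bartlmae [11] records the resulting $\log\log\log m$ gap for Steiner tree and TSP. For Max Probability Cover we close the analogous gap, find the leading constant, and obtain the optimal ratio above the threshold.

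Our reduction uses several known ideas. Routing a probabilistically checkable proof (PCP) through a prescribed graph appears in [12, 13, 14], and random sparsification of its tests in [15]. The composition step is that of Dinur and Harsha [16], who build on Moshkovitz and Raz [17], and the coverage gadget is Feige's [3]. The main new step is to route a very-low-error PCP along conditioned random walks in a grid of side almost $\sqrt d$, losing almost nothing in size.

**Summary of contribution**

(i) Optimal $1-1/e$ hardness for the empirical distribution, in sublogarithmic dimension and with perfect completeness.

(ii) Matching conditional lower bounds and unconditional upper bounds on the joint dependence on $d$ and $\varepsilon$.

(iii) A sharp dimension threshold for polynomial-time approximation.

## 2 Theoretical Analysis

We first state the reduction, which is unconditional. We then derive its consequences under two complexity assumptions.

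**Notations.** The pool $X\subset\mathbb R^d$ consists of $m$ distinct rational points, and $P$ is the uniform distribution on $X$. Write $B_\delta(x)$ for the closed Euclidean ball and $C(L,\delta)=\bigcup_{x\in L}B_\delta(x)$. The notation $\mathrm{poly}(m)$ includes polynomial dependence on the input length. Randomized algorithms succeed with probability at least $2/3$.

### 2.1 Max Probability Cover

**Definition 2.1 (Empirical Max Probability Cover).** Given $X$, $\delta>0$ and $b\le m$, find $L\subseteq X$ with $|L|=b$ that maximizes $P(C(L,\delta))$. The maximum is denoted $\mathrm{OPT}$.

**Definition 2.2.** An accuracy $\varepsilon=\varepsilon(d)$ is *admissible* if it is a constant in $(0,1/e)$ or equals $d^{-\beta}$ for a constant $\beta>0$. We put
$$N=(\sqrt d/\varepsilon)^d .$$

**Theorem 1.** Fix an admissible $\varepsilon$ and $\gamma\in(0,1)$. There is a randomized algorithm that takes a sufficiently large $d$, an integer $m\ge N$ and a Boolean circuit $\varphi$ of size at most $N^{1-\gamma}$. In time $m^{O(1)}$ it outputs an instance with $m$ points in $\mathbb R^d$ such that:

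1. If $\varphi$ is satisfiable, then $\mathrm{OPT}=1$.
2. Otherwise, $\mathrm{OPT}<1-\varepsilon$ with probability at least $0.9$.

*Proof (outline; the complete proof is in Appendix B).* We encode $\varphi$ by a PCP of almost linear length and very low error. Its symbols are placed on a grid of side almost $\sqrt d/\varepsilon$ and sent to the tests along random walks of length $T=d^{1-\Omega(1)}$. If a constant fraction of the local consistency checks pass, then a $2^{-O(T)}$ fraction of the walks deliver their symbols unchanged. This exceeds the error of the PCP, so $\varphi$ is satisfiable. Composition then makes the local checks very short, and Feige's gadget turns them into a set system. All incidences in this system are local, so few additional coordinates suffice to realize them by balls. ∎

### 2.2 The Dimension Threshold

An algorithm with ratio $1-\varepsilon$ distinguishes the two cases of Theorem 1, since the coverage of its output can be computed. Also, increasing $d$ by one multiplies $N$ by only $d^{O(1)}$.

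**Corollary 1.** For all constants $c>0$ and $\alpha\in(1-1/e,1)$, approximating Empirical Max Probability Cover within ratio $\alpha$ is NP-hard under randomized reductions, even when $d\le c\log m/\log\log m$.

*Proof.* Put $\varepsilon=1-\alpha$. Given a circuit of size $n$, take the least $d$ with $N^{1/2}\ge n$. Let $m=d^{Cd}$ for an integer constant $C>1/c$. Then $m=n^{O(1)}$ and $\log m/\log\log m=(C+o(1))d$. Apply Theorem 1. ∎

For the sharp constants we use the following assumption.

**Hypothesis H.** There is no $\gamma>0$ for which 3SAT with $n$ clauses has a randomized algorithm with running time $2^{O(n^{1-\gamma})}$.

This asks less than the randomized Exponential Time Hypothesis (ETH), since it allows running times such as $2^{n/\log n}$. We do not assume ETH, for which claimed refutations are mentioned in [11].

**Corollary 2.** For admissible $\varepsilon$, ratio $1-\varepsilon$ can be achieved in time $\exp(N^{1+o(1)})\,\mathrm{poly}(m)$. Under Hypothesis H, it cannot be achieved in time $\exp(N^{1-\gamma})\,\mathrm{poly}(m)$ for any $\gamma\in(0,1)$.

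*Proof.* The upper bound is Theorem 2 below. For the lower bound, write a formula as a circuit of size $n$, linear in its number of clauses. Take the least $d$ with $N^{1-\gamma/2}\ge n$, and let $m=\lceil\exp(N^{1-\gamma})\rceil$. Theorem 1 and the supposed algorithm decide satisfiability in time $\exp\big(n^{(1-\gamma)/(1-\gamma/2)+o(1)}\big)$, contradicting Hypothesis H. ∎

**Corollary 3.** Let $d^*=\log\log m/\log\log\log m$, and fix $\eta>0$.

1. For $d\le(2-\eta)d^*$, every constant ratio below $1$ is achievable in randomized polynomial time.
2. For $d\le(2+\eta)d^*$, no constant ratio above $1-1/e$ is achievable in randomized polynomial time, assuming Hypothesis H.

*Proof.* In the first case, the exponent in Theorem 2 is at most $(\log m)^{1-\eta/2+o(1)}$. For the second, take $\varepsilon$ constant in the proof of Corollary 2. The instances there satisfy $\log\log m=(1-\gamma+o(1))\frac d2\log d$, so $d=\big(\frac2{1-\gamma}+o(1)\big)d^*$. Choose $\gamma$ small. ∎

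**Discussion.** The bound of [1, Thm. 1] is $(1-P(C(L,\delta)))+(1-\pi(\delta))$, where the purity $\pi(\delta)$ does not depend on $L$. Since Theorem 1 has perfect completeness, our lower bounds hold even when some labeled set makes the first term zero. It remains hard to bring that term below any constant smaller than $1/e$.

## 3 Method: Partition, Sample and Enumerate

The matching algorithm combines known tools. It follows the shifting schemes for planar coverage [2, 18], with the grid replaced by the ball partition of Charikar et al. [19]. Their result is as follows. Given a finite $X\subset\mathbb R^d$ and $\Delta>0$, one can sample in polynomial time a partition of $X$ into parts of diameter at most $\Delta$ that separates each pair $x,x'$ with probability $O(\sqrt d\,\|x-x'\|/\Delta)$.

### 3.1 Algorithm

Rescale so that $\delta=1$, and put $\varepsilon'=\varepsilon/12$.

1. Partition $X$ with $\Delta=O(\sqrt d/\varepsilon')$, so that each pair at distance at most $1$ is separated with probability at most $\varepsilon'$. Put $J=\lfloor(2\Delta+1)^d\rfloor$.
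2. From each part $Y$, draw $s=(dJ/\varepsilon')^{O(1)}$ uniform samples. Group the points of $Y$ according to which samples their unit balls contain. Keep one representative per group.
3. For each $Y$ and $0\le j\le J$, try all sets of at most $j$ representatives. Record one that covers the most points of $Y$.
4. Divide the budget among the parts by dynamic programming, maximizing the sum of the recorded counts. Spend any remaining budget arbitrarily.

### 3.2 Guarantee

**Theorem 2.** For every $d\ge1$ and $\varepsilon\in(0,1/2)$, the algorithm achieves ratio $1-\varepsilon$ in time $\exp\big((C\sqrt d/\varepsilon)^d\log(1/\varepsilon)\big)\,\mathrm{poly}(m)$, where $C$ is an absolute constant.

*Proof.* Let $o_j(Y)$ be the largest number of points of $Y$ covered by at most $j$ centers in $Y$. A maximal subset of $Y$ with pairwise distances above $1$ covers $Y$, and has at most $J$ points by a volume comparison. Hence $o_J(Y)=|Y|$, and $o_j(Y)\ge|Y|/J$ for $j\ge1$.

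Balls have VC dimension $d+1$. They therefore cut out at most $(s+1)^{d+1}$ subsets of any $s$ points, and unions of at most $J$ balls cut out at most $(s+1)^{(d+1)J}$. By the Vapnik–Chervonenkis inequality, with probability at least $1-\varepsilon'$ the sample estimates the fraction of $Y$ in every such union within $\varepsilon'/J$. Replacing centers by their representatives does not change the covered samples. On this event, Step 3 therefore finds a count of at least $(1-2\varepsilon')o_j(Y)$ for every $j$.

Fix an optimal solution, and assign each covered point to one center covering it. The two lie in the same part with probability at least $1-\varepsilon'$. Consider giving each part the number of optimal centers it contains, capped at $J$. This allocation shows that the expected output coverage is at least $(1-4\varepsilon')\mathrm{OPT}$. By Markov's inequality, the deficit exceeds $\varepsilon\,\mathrm{OPT}$ with probability at most $1/3$.

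The running time is $(s+1)^{O(dJ)}\mathrm{poly}(m)$, which has the stated form. ∎

## 4 Summary and Discussion

Under Hypothesis H, the cost of approximating Max Probability Cover is governed by the single quantity $(\sqrt d/\varepsilon)^d$. In particular, beating the greedy ratio by any constant has the same double-exponential order in $d$ as reaching ratio $0.99$.

These are asymptotic worst-case statements, and they do not predict performance on learned embeddings. Our reduction, unlike that of [1], is randomized. We leave open (i) its derandomization, (ii) the lower-order terms of the threshold, and (iii) accuracies that are superpolynomially small in $d$.

# Appendix

## A Some Definitions

Circuits consist of NAND gates, and their size counts inputs and gates. All fields have characteristic two, and all alphabets are of the form $\{0,1\}^j$. The *agreement* of two strings or functions is the fraction of places where they coincide.

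**Definition A.1 (Test system).** A test system has a finite set of *positions*, an alphabet $\Gamma$, and a rational probability distribution on finitely many *tests*. A test $\tau$ has *entries* $\tau(1),\dots,\tau(Q)$, which are positions. Entries may repeat, and $Q$ is the same for all tests. The test also has a circuit, whose accepted strings in $\Gamma^Q$ are its *views*.

For an assignment $w$ of symbols to positions, $\mathrm{agr}_\tau(w)$ is the largest agreement of $(w(\tau(i)))_i$ with a view of $\tau$, or $0$ if there is no view. The *value* of the system is $\max_w\mathbb E_\tau\,\mathrm{agr}_\tau(w)$. The system is *satisfiable* if some $w$ gives a view of every test. It has *width* $S$ if $|\Gamma|$ and all circuit sizes are at most $S$. In that case $Q\le S$, and each test has at most $2^S$ views.

This is the usual notion of a robust PCP. The only substantial external result we need is the following consequence of [20, Thm. 1.5].

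**Fact A.1 (Line-point test).** There is an absolute constant $c_0$ with the following property. Let $0<\theta\le1/2$, let $|F|\ge D\theta^{-c_0}$, and let $f:F^n\to F$. Suppose that on a uniformly random line, the best agreement of $f$ with a univariate polynomial of degree at most $D$ has expectation at least $\theta$. Then $f$ has agreement at least $\theta/2$ with a polynomial of total degree at most $D$.

**Fact A.2 (Johnson bound).** If distinct strings in a family have agreement at most $\rho^2/4$, then at most $2/\rho$ of them have agreement at least $\rho$ with any given string.

Indeed, $\ell=\lceil2/\rho\rceil$ such strings would give $1\ge\ell\rho-\binom\ell2\rho^2/4>1$ by inclusion–exclusion.

## B Max Probability Cover is Hard in Low Dimension

We first construct a decoder, which is used both in the routing and in the composition. We then pass from tests to sets, and from sets to balls.

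### B.1 A Short Decoder: Constructive Procedure

The next lemma is a version of the standard Reed–Muller decoder [16], with the routing of [12] and the vanishing identities of [21]. We include a proof because we need the table to have almost linear length.

**Lemma 1.** There is an absolute constant $c$ with the following property. Let a circuit of size at most $S$ have its input divided into blocks of at most $h$ bits. Suppose that
$$h\ge3,\qquad a\ge2,\qquad h^{a-1}\ge S,\qquad 0<\theta\le\tfrac12,\qquad |F|\ge a^3h\theta^{-c}.$$
In time $|F|^{O(a)}$ one can construct a decoder for each block $i$. The decoder draws a uniform seed in $F^{2a+2}$ and reads a table $f:F^{a+1}\to F$ at $(|F|-1)^5$ points, each uniformly distributed. A circuit of size $|F|^{O(1)}$, depending on the seed, then outputs a block value or $\bot$. Moreover:

1. Every accepted input $y$ has a table on which each decoder $i$ always outputs the block $y_i$.
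2. Every table has a list of at most $\theta^{-c}$ accepted inputs for which the following holds for all $i$. Call a string *misleading* for a seed if the output on it is neither $\bot$ nor block $i$ of a listed input. The largest agreement of the string read with a misleading string has expectation at most $\theta$.

*Proof.* **Equations.** Fix $H\subset F$ with $|H|=h$. Give every block and every gate its own line of $H^a$ in the first coordinate direction. A block's line holds its bits, and a gate's line holds its two inputs and its output. Let $\sigma$ be a permutation of $H^a$ that cycles through the copies of each wire value and fixes unused cells.

By the Clos–Beneš decomposition, $\sigma=\sigma_1\circ\dots\circ\sigma_{2a-1}$, where each $\sigma_j$ is a permutation changing only one coordinate. To compute it, join the last $a-1$ coordinates of each $x$ to those of $\sigma(x)$, and split this $h$-regular bipartite multigraph into $h$ perfect matchings. Move each point to the slice indexed by its matching, recurse within the slices, and then correct the first coordinate.

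An input is accepted exactly when it extends to functions $W_0,\dots,W_{2a-1}:H^a\to F$ satisfying
$$W_0^2=W_0,\qquad W_j=W_{j-1}\circ\sigma_j,\qquad W_{2a-1}=W_0,$$
together with the gate and output equations on $W_0$. These form $2a+2$ families, each with one equation, possibly trivial, per point $x\in H^a$. The equation at $x$ has degree at most two in the values $W_j(x^{p\to z})$, where $x^{p\to z}$ is $x$ with coordinate $p$ replaced by $z\in H$.

Interpolate the coefficients of family $l$ as polynomials in $x$ of degree at most $ah$. For any polynomials $W_j$ on $F^a$, this gives a polynomial $R_l(x)$ of degree at most $ah+2\max_j\deg W_j$, which vanishes on $H^a$ exactly when the family holds. Let $Z_H(u)=\prod_{z\in H}(u-z)$. By polynomial division, this vanishing is equivalent to an identity
$$R_l(x)=\sum_{p=1}^aZ_H(x_p)\,B_{l,p}(x),\tag{1}$$
in which one may take $\deg B_{l,p}\le\deg R_l$.

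There are at most $4a^2$ polynomials $W_j$ and $B_{l,p}$. Store them as slices of one polynomial $G$ on $F^{a+1}$, at fixed values of the last coordinate. For an accepted input, $G$ can be chosen of degree at most $3ah+4a^2\le D:=3a^2h$.

Call a polynomial $G$ of degree at most $D$ *valid* if its slices satisfy all the identities (1). A valid $G$ encodes an accepted input. An invalid $G$ satisfies them at a random point with probability at most $3D/|F|$.

**The decoder.** Let $z\in H^a\times\{0\}$ lie on the line of block $i$. Let $\kappa$ be a curve of degree at most $a-1$ through the basis vectors $e_1,\dots,e_a$. The seed is a pair $x,v\in F^{a+1}$, and the decoder reads $f$ at
$$\psi(u)=z+u_1(x-z)+u_2\,\kappa(u_3)+u_4\,e_{a+1}+u_5\,v,\qquad u\in(F\setminus\{0\})^5 .$$
Each such point is uniform because $u_5\ne0$. The decoder checks that the string read is the table of a polynomial $g$ of total degree at most $aD$ and of degree at most $D$ in $u_5$. Such a $g$ is unique, and the decoder treats it as $G\circ\psi$.

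Setting $u_1=1$ and $u_5=0$ supplies values on all the planes $x+\mathrm{span}(e_p,e_{a+1})$. With these values the decoder checks (1) at $(x_1,\dots,x_a)$. Setting $u_1=u_5=0$ supplies block $i$. The decoder outputs this block if it is Boolean and all checks pass, and outputs $\bot$ otherwise. Property 1 and the size bounds follow.

**Soundness.** Put $\theta'=\theta/4$. Let $G_1,\dots,G_\ell$ be all polynomials of degree at most $D$ whose agreement with $f$ is at least $\theta'/4$. Fact A.2 gives $\ell\le8/\theta'$. List the inputs encoded by the valid ones.

Define $f'(x)=x_1^{D+1}$ wherever $f$ equals some $G_j$, and $f'=f$ elsewhere. Every polynomial of degree at most $D$ has agreement at most $\theta'/4+(D+1)/|F|<\theta'/2$ with $f'$. By Fact A.1, the expected best agreement of $f'$ on a line is below $\theta'$.

Let $g$ be the polynomial of a misleading string. If $g=G_j\circ\psi$, then $G_j$ is invalid but passes (1) at $x$. The seeds for which this is possible have probability at most $3D\ell/|F|$.

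Otherwise, $g$ coincides with some $G_j\circ\psi$ on at most an $aD\ell/(|F|-1)$ fraction of the parameters. At every other parameter, agreement with $f\circ\psi$ implies agreement with $f'\circ\psi$. For fixed nonzero $u_1,\dots,u_4$, and conditioned on $v\neq0$, the parameter $u_5$ traces a uniform line with one point removed. So the best agreement of any $g$ with $f'\circ\psi$ has expectation at most $2\theta'+1/|F|$. The sum of these error terms is at most $\theta$ when $c$ is large. ∎

### B.2 Routing Through a Grid

Fix a small constant $\nu\in(0,1/4)$, with $\nu<\beta$ if $\varepsilon=d^{-\beta}$. Put
$$a=\lfloor d^\nu\rfloor,\qquad t=\Big\lfloor\frac{(1-\nu)d}{a+1}\Big\rfloor,\qquad d_0=(a+1)t .$$
Let $q$ be the largest power of two not exceeding $d^{1/2-2\nu}$. Let $K=1$ if $\varepsilon$ is constant, and otherwise let $K$ be the largest power of two not exceeding $d^{\beta-\nu}$. The grid is $\Omega=\{0,\dots,qK-1\}^{d_0}$, of size $M$. We choose $\nu$ small enough that, for large $d$,
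$$N^{1-\gamma/2}\le M\le N^{1-\nu}.$$

From now on, asymptotic notation refers to $d\to\infty$ with all constants fixed. A quantity is *small* if it is at most $d^{O(t)}$, which is $N^{o(1)}$. Two grid points are *near* if they differ in $O(t)$ coordinates, by $O(K)$ in each. The number of points near a given point is small.

Assertions about unsatisfiable $\varphi$ hold with probability $1-o(1)$. The construction also requires a few efficiently checkable events of probability $1-o(1)$. If one of these fails, it outputs a trivial instance with $\mathrm{OPT}=1$. Rational distributions are sampled within their supports, with negligible statistical error.

**Definition B.1.** A test system is *local* if each test has a location in $\Omega$ and:

1. the location of a random test is uniform;
2. each location holds a small number of tests;
3. tests that share a position have near locations.

We route on the group $V=(\mathbb Z_q\times\mathbb Z_K)^{d_0}$, which has size $M$. Split its coordinates into $t$ groups of $a+1$. Define a random element by choosing one coordinate uniformly in each group, giving it a uniform value from the multiset $\{-1,0,0,1\}\times\mathbb Z_K$, and setting the other coordinates to zero. Let $\Sigma$ be the multiset of outcomes. Its size $(4K(a+1))^t$ is small.

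A *step* from $x$ draws $s,s'\in\Sigma$ independently and moves to $x-s+s'$. Writing $y=x-s$, we say that it *uses* the pairs $(y,s)$ and $(y,s')$. Put
$$T=\lceil(a+1)q^2\ln d\rceil=O(d^{1-3\nu}\log d)=o(t).$$
A *bridge* from $x$ to $x'$ is a walk of $T$ steps from $x$, conditioned to end at $x'$.

**Lemma 2.** Bridges exist between all pairs of points. If $E\subseteq V\times\Sigma$ has density at least $\rho$, then a bridge between two independent uniform points uses only pairs in $E$ with probability at least $\rho^{2T}/2$.

*Proof.* Index the characters of $V$ by $(\xi_i,\zeta_i)_{i\le d_0}$, and put $\lambda_i=\cos^2(\pi\xi_i/q)\,\mathbf 1[\zeta_i=0]$. The mean of a character over $\Sigma$ is the product, over the groups, of the average of $\lambda_i$ within the group. The corresponding eigenvalue of the $T$-step walk is therefore nonnegative and at most
$$\exp\Big(-\frac{2T}{a+1}\sum_i(1-\lambda_i)\Big)\le\prod_i d^{-2q^2(1-\lambda_i)} .$$
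If $\xi_i\ne0$ then $1-\lambda_i\ge4/q^2$, and if $\zeta_i\ne0$ then $\lambda_i=0$. So the nontrivial eigenvalues sum to at most
$$\big(1+qd^{-8}+qKd^{-2q^2}\big)^{d_0}-1\le\tfrac12.$$
By Fourier inversion, all $T$-step transition probabilities lie in $[1/(2M),2/M]$.

Let $A(y,x)=\Pr_s[y+s=x,\ (y,s)\in E]$. Then $(A^*A)(x,x')$ is the probability that a step from $x$ reaches $x'$ using only pairs in $E$. Let $u$ be the constant unit vector. Jensen's inequality on the spectrum of $A^*A$, as in [22], gives
$$\langle u,(A^*A)^Tu\rangle\ge\|Au\|^{2T}\ge\langle u,Au\rangle^{2T}\ge\rho^{2T},$$
where the exponent $T$ denotes a power. A bridge from $x$ to $x'$ stays in $E$ with probability at least $\frac M2(A^*A)^T(x,x')$. Average over $x$ and $x'$. ∎

**Lemma 3.** Let $\eta\in(0,1)$ be constant and let $\varphi$ have size at most $N^{1-\gamma}$. In randomized time $N^{O(1)}$ one can build a local test system of small width. It is satisfiable if $\varphi$ is, and otherwise has value below $2\eta$.

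*Proof.* **The outer test.** Put $\rho=\eta^2/2$ and $\theta=\rho^{2T}/8$, so that $\log(1/\theta)=o(t)$. Take $|F|=(qK)^t$ and $h=\lfloor|F|\theta^c/a^3\rfloor=|F|^{1-o(1)}$. Then $h^{a-1}=M^{1-o(1)}\ge N^{1-\gamma}$, so Lemma 1 applies to $\varphi$ with one-bit blocks. Identify $F^{a+1}$ with $V$ by any bijection.

The *outer test* runs the first decoder and accepts if the output is not $\bot$. If $\varphi$ is unsatisfiable, every list in Lemma 1 is empty. Every table then has expected agreement at most $\theta$ with the outer test.

**Sampling.** Draw $n_1=\lceil dM(|\Sigma|+|F|)/\theta^2\rceil$ independent *samples*. A sample consists of an outer test, an independent uniform *anchor* in $V$, and a bridge from the anchor to each entry of the test. Bridges are sampled by dynamic programming. With probability $1-o(1)$:

(a) Every point of $V$ is visited by a small number of samples.

(b) For every $E$ of density at least $\rho$, at least a $3\theta$ fraction of the bridges use only pairs in $E$.

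(c) If $\varphi$ is unsatisfiable, every table has average agreement at most $2\theta$ with the sampled tests.

To see this, note that the endpoints of each bridge are independent and uniform. By translation invariance, each point along it is uniform. A sample thus visits a given point with probability at most $|F|^5(T+1)/M$, and (a) follows from Chernoff's bound. For (b) and (c), the expectations are at least $4\theta$ (Lemma 2) and at most $\theta$, respectively. By Hoeffding's inequality over the samples, each one-sided deviation by $\theta$ has probability at most $e^{-2\theta^2n_1}$. Take a union bound over the $2^{M|\Sigma|}$ sets $E$ and the $|F|^M$ tables.

**The local system.** Let $I(x)$ consist of $x$ and all entries of the samples that visit $x$. A *record at $x$* is a map $I(x)\to F$ that gives a view of every sampled test anchored at $x$. Encode records with a full-length Reed–Solomon code over a field $F_1$ of small size, chosen so that distinct codewords have agreement at most $\eta^2/4$.

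The positions are $V\times F_1$, and the alphabet is $F_1$. There is one test for each $y\in V$, all equally likely. It reads $\{y+s\}\times F_1$ for every $s\in\Sigma$. It accepts if these strings encode records at the points $y+s$, and every two of the records coincide on their common domain. The width is small. If $\varphi$ is satisfiable, restricting a correct table to the sets $I(x)$ satisfies every test.

Define a bijection $\iota:\mathbb Z_q\to\{0,\dots,q-1\}$ by $\iota(j)=2j$ for $0\le j<q/2$ and $\iota(j)=2(q-j)-1$ for $q/2\le j<q$. It maps neighbors on the cycle to integers at distance at most two. Locate test $y$ by applying $(j,z)\mapsto K\iota(j)+z$ to each coordinate. Tests sharing a position then differ in at most $2t$ coordinates, by at most $5K$ each. The system is therefore local.

**Soundness.** Suppose that $\varphi$ is unsatisfiable and an assignment $w$ has value at least $2\eta$. Fix a best view for each test that has a view. For at least an $\eta$ fraction of the pairs $(y,s)$, the corresponding codeword has agreement at least $\eta$ with $w$. By Fact A.2, each point $x$ has at most $2/\eta$ records with such agreement. Choose one of them, $R_x$, at random whenever there is one. For some outcome, the set
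$$E=\{(y,s):\text{the view of }y\text{ contains }R_{y+s}\text{ in place }s\}$$
has density at least $\rho$.

Put $f(x)=R_x(x)$ where this is defined, and define $f$ arbitrarily elsewhere. Consider a bridge to an entry $p$ that uses only pairs in $E$. Consecutive records along it occur in a common view, and all have $p$ in their domain. Hence the anchor's record gives $p$ the value $f(p)$. That record is a view of the sampled test. By (b), the average agreement of $f$ with the sampled tests is at least $3\theta$, contradicting (c). ∎

### B.3 Reducing the Width

We apply the composition of [16] and check that it preserves locality.

A *$k$-star* is sampled as follows. Draw a test $\tau_1$ and a uniform index $i_1$, and let $p=\tau_1(i_1)$. Draw $k-1$ further pairs $(\tau_j,i_j)$ independently from the same distribution, conditioned on $\tau_j(i_j)=p$. Each pair has the marginal distribution of the first, and all $k$ pairs are independent given $p$.

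**Lemma 4.** In a system of value at most $\eta$, give each test a list of at most $\ell$ views. For a random star, let $\Lambda_j$ be the set of symbols in place $i_j$ of the views listed for $\tau_j$. Then $\mathbb E|\Lambda_j\cap\Lambda_{j'}|\le\ell^2\eta$ for $j\ne j'$.

*Proof.* Put $\mu_p(\sigma)=\Pr[\sigma\in\Lambda_1\mid p]$, and let $w(p)$ maximize $\mu_p$. Since $\sum_\sigma\mu_p(\sigma)\le\ell$,
$$\mathbb E|\Lambda_j\cap\Lambda_{j'}|=\mathbb E_p\sum_\sigma\mu_p(\sigma)^2\le\ell\Pr[w(p)\in\Lambda_1]\le\ell^2\,\mathbb E_\tau\,\mathrm{agr}_\tau(w)\le\ell^2\eta.\qquad∎$$

**Lemma 5.** For every constant $\eta'\in(0,1)$ there is a constant $\eta>0$ with the following property. A local system of small width $S$, where $S\to\infty$, can be transformed in time $N^{O(1)}$ into a local system of width $(\log S)^{O(1)}$. Satisfiability is preserved, and value at most $\eta$ becomes value at most $\eta'$.

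*Proof.* Put $\theta=\eta'/2$, $\ell=\theta^{-c}$, $k=\lceil8\ell/\eta'^2\rceil$ and $\eta=\eta'^2/(8\ell^2)$. Apply Lemma 1 to each test circuit, with one block per symbol. Use block bound $h'=\lceil\log_2S\rceil$, the least $a'$ with $h'^{\,a'-1}\ge S$, and the smallest permitted field $F'$. Then $|F'|=h'^{\,O(1)}$ and $|F'|^{a'}=S^{O(1)}$.

The new positions are those of the decoder tables, with a separate table for each old test. A new test draws a $k$-star and independent seeds, and runs decoder $i_j$ on the table of $\tau_j$ for each $j$. It accepts if all outputs are equal and differ from $\bot$. Completeness and the width bound are immediate.

Locate the new test at the location of $\tau_1$, which is uniform. Every $\tau_j$ is near $\tau_1$, so each location holds a small number of new tests. Two new tests that share a position involve a common old test, so their locations are near.

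For soundness, fix the tables and take the lists from Lemma 1. Let $n_\sigma=|\{j:\sigma\in\Lambda_j\}|$. In a view with common output $\sigma$, part $j$ is misleading unless $\sigma\in\Lambda_j$. The expected agreement is therefore at most $\theta+\mathbb E\max_\sigma n_\sigma/k$. By Lemma 4,
$$\mathbb E\max_\sigma n_\sigma^2\le\sum_{j,j'}\mathbb E|\Lambda_j\cap\Lambda_{j'}|\le k\ell+k^2\ell^2\eta .$$
So the new value is at most $\theta+\sqrt{\ell/k+\ell^2\eta}\le\eta'$. ∎

Apply Lemma 3 and then Lemma 5 three times, choosing the constants in reverse order. The width becomes $d^{O(1)}$, then $(\log d)^{O(1)}$, and finally
$$S=(\log\log d)^{O(1)},\qquad\text{so that }2^S=d^{o(1)}.$$

We can also make the tests equally likely. Suppose that each location has at most $n_0$ tests. At each location, round the conditional probabilities to multiples of $1/\lceil n_0/\eta\rceil$ that sum to one, and replace the tests by $\lceil n_0/\eta\rceil$ copies in these proportions. This changes the value by at most $\eta$ and preserves satisfiability and locality. We have proved the following.

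**Corollary 4.** For every constant $\eta>0$, one can build a local system of equally likely tests whose width $S$ satisfies $2^S=d^{o(1)}$. It is satisfiable if $\varphi$ is, and otherwise has value at most $\eta$.

### B.4 Reduction from Test Systems to Max Coverage

**Definition B.2.** A *local set system* consists of sets and of elements with rational weights summing to one. Every set and element has a location in $\Omega$, and each location holds a small number of them. Every element lies in at most $r$ sets, where $2\le r\le d^{o(1)}$.

In the soundness statements we also allow arbitrary singletons to be chosen. This is needed because every pool point will be a candidate center.

**Lemma 6.** For every constant $\eta'>0$, one can build a local set system and a budget $b_0\ge M$, with $b_0/M$ small, such that:

1. There are at most $b_0d^{o(1)}$ sets, and each is near its elements. The location of a random element is uniform.
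2. If $\varphi$ is satisfiable, some $b_0$ sets, including one at every location, cover all elements.
3. Otherwise, any $b_0$ sets and $b_0$ singletons together cover weight at most $1-1/e+\eta'$.

*Proof.* We apply the gadget of [3] to the system of Corollary 4. Let $b_0$ be the number of tests. An element is a $k$-star together with a uniform map $\chi:\Gamma\to[k]$. Its weight is its probability, and it is located with $\tau_1$. For each test $\tau$ and view $y$ there is a set, located with $\tau$. This set contains the elements for which $\tau_j=\tau$ and $\chi(y_{i_j})=j$ for some $j$.

Each element lies in at most $k2^S$ sets, and $k^{|\Gamma|}=d^{o(1)}$. Locality and Property 1 follow. For Property 2, choose the views of a satisfying assignment. They give a common symbol $\sigma$ to each star, and the element is covered through $j=\chi(\sigma)$.

For Property 3, let $n_\tau$ be the number of chosen views of $\tau$, so that $\mathbb E\,n_\tau\le1$. Define the sets $\Lambda_j$ from the chosen views. Apply Markov's inequality, and apply Lemma 4 after emptying all lists longer than $\ell$. This shows that the $\Lambda_j$ are pairwise disjoint except with probability $k/\ell+k^2\ell^2\eta$.

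When they are disjoint, a random $\chi$ leaves the element uncovered with probability
$$(1-1/k)^{\sum_j|\Lambda_j|}\ge(1-1/k)^{\sum_jn_{\tau_j}} .$$
By Jensen's inequality, the mean of the right side over all stars is at least $(1-1/k)^k$. Each element has weight at most $1/(b_0k)$, so the singletons cover weight at most $1/k$. The uncovered weight is thus at least
$$(1-1/k)^k-1/k-k/\ell-k^2\ell^2\eta .$$
Choose $k$ large, then $\ell$ large, and then $\eta$ small. ∎

**Lemma 7.** One can build a local set system, a budget $b$ with $b/M$ small, and an integer $\Delta=O(\sqrt t)$, such that:

1. Each set is located within Euclidean distance $\Delta$ of its elements.
2. If $\varphi$ is satisfiable, some $b$ sets cover all elements, and every set is located within $\Delta$ of one of them.
3. Otherwise, any $b$ sets or singletons leave weight at least $(1+c')\varepsilon$ uncovered, for a constant $c'>0$.

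*Proof.* If $\varepsilon$ is constant, then $K=1$ and near points are at distance $O(\sqrt t)$. Lemma 6 with $\eta'<1/e-\varepsilon$ suffices.

Now let $\varepsilon=d^{-\beta}$, and apply Lemma 6 with $1-1/e+\eta'\le0.7$. Replace the elements by
$$n_2=200\max\{b_0,\ \text{number of sets}\}\le b_0d^{o(1)}$$
independent draws, regarded as distinct elements. By Chernoff's bound, each location still holds a small number.

Suppose that $\varphi$ is unsatisfiable. Hoeffding's inequality and a union bound over all families of sets show that any $b_0$ sets cover at most $0.75n_2$ draws. Any $b_0$ sets or singletons then cover at most $0.8n_2$. By averaging, a complete cover by sets and singletons has at least $1.25b_0$ members.

Next, subdivide each of the $I\le rn_2$ incidences $e\in U$. Remove $e$ from $U$, create elements $e_1,\dots,e_{2K}$, and put $e_1$ in $U$. Add the path of sets
$$U_j=\{e_j,e_{j+1}\},\qquad 1\le j\le2K,\qquad\text{where }e_{2K+1}=e .$$
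Locate $e_j$ and $U_j$ at fraction $j/(2K)$ of the segment from $U$ to $e$, rounding coordinates down. Consecutive locations differ by $O(1)$ in $O(t)$ coordinates, which gives Property 1. Every new object is near its $e$, so the system remains local. Give all elements equal weight, and put $b=b_0+KI$.

For Property 2, start from the cover of Lemma 6. On each path, take the even-indexed sets if $U$ is in that cover, and the odd-indexed sets otherwise.

For Property 3, consider a complete cover by sets and singletons. We may replace singletons of new elements by path sets. Each path then contributes at least $K$ sets, since $e_2,\dots,e_{2K}$ must be covered. It contributes at least $K+1$ if $U_{2K}$ is used and $U$ is not, since $e_1,\dots,e_{2K-1}$ then need $K$ other path sets. Delete all path sets, adding $U$ in the latter case. This gives a cover of the system before subdivision and saves at least $KI$ members.

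Every complete cover therefore has at least $b+b_0/4$ members. It follows that $b$ sets or singletons miss at least $b_0/4$ elements. There are $n_2+2KI\le Kb_0d^{o(1)}$ elements in all, so the missed weight is at least $d^{-\beta+\nu-o(1)}\ge2\varepsilon$. ∎

### B.5 Reduction from Max Coverage to Max Probability Cover

Sums of nearly orthogonal vectors can realize a sparse graph by distances, in the spirit of [23]. Here locality allows us to reuse the vectors in distant parts of the grid.

**Lemma 8.** The sets and elements of Lemma 7 can be mapped to rational points of $\mathbb R^d$, at mutual distances greater than $1$, so that the squared distance is:

1. at most $3r-\frac12$ for a set and one of its elements, and for two sets located within $\Delta$ of each other;
2. at least $3r+\frac34$ for a set and an element outside it, and for two distinct elements.

*Proof.* Give each set one *tag*. Give each element the tags of the sets containing it, and add private tags until it has exactly $3r$. At least $2r$ of these are private. Each tag is located with the object for which it was created, and hence within $\Delta$ of every object carrying it.

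Color the tags greedily so that tags within distance $6\Delta\sqrt r$ get different colors. An integer vector satisfies $\|v\|_1\le\|v\|_2^2$, so at most $(2d+1)^{36\Delta^2r}$ grid points lie within this distance of a given one. Thus $\exp(d^{1-\nu+o(1)})$ colors suffice.

Let $d_1$ be the largest perfect square not exceeding $\nu d$. Give each color an independent uniform vector in $\{\pm d_1^{-1/2}\}^{d_1}$. Two such vectors have inner product exceeding $1/(144r^2)$ in absolute value with probability at most $\exp(-d^{1-o(1)})$. With probability $1-o(1)$, no pair does. A signed sum of $j\le6r$ vectors of different colors then has squared norm within $1/4$ of $j$.

Map each set or element to
$$\Big(\frac{\text{its location}}{2\Delta},\ \ \text{the sum of the vectors of its tags}\Big)\in\mathbb R^{d_0+d_1},$$
and pad with zeros to dimension $d$.

If two locations are more than $4\Delta\sqrt r$ apart, the first component alone contributes more than $4r$ to the squared distance. Otherwise, distinct tags of the two objects have distinct colors. Up to an error of $1/4$, the second component then contributes the size of the symmetric difference of their tag sets. This size is:

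- $3r-1$ for a set and one of its elements;
- $3r+1$ for a set and an element outside it;
- $2$ for two sets;
- at least $4r$ for two elements.

For locations within $\Delta$, the first component contributes at most $1/4$. All the claims follow. ∎

*Proof of Theorem 1.* Apply Lemmas 7 and 8. The total number $Z$ of sets and elements, and the budget $b$, are both at most $N^{1-\nu+o(1)}$. Hence $b\le m$ and $Z=o(\varepsilon m)$.

Put one pool point at the image of each set, and let $m'\ge m-Z$ be the number of pool points remaining. Give an element of weight $w$ either $\lfloor wm'\rfloor$ or $\lceil wm'\rceil$ *copies*, so that the total is $m'$. The copies are distinct rational points within $1/(100r)$ of the element's image. Choose a rational $\delta$ with $|\delta^2-3r|\le1/8$.

The distances in Properties 1 and 2 of Lemma 8 differ from $\delta$ by at least $3/(32\sqrt r)$, so passing to copies preserves all these comparisons. Consequently, the copies covered by a set's ball are exactly the copies of its elements. A ball centered at a copy covers no copy of another element.

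If $\varphi$ is satisfiable, select the $b$ sets from Property 2 of Lemma 7. Their balls contain all copies and all set points, so $\mathrm{OPT}=1$.

If $\varphi$ is unsatisfiable, any $b$ pool points correspond to at most $b$ sets or singletons. By Property 3 of Lemma 7, they leave at least
$$(1+c')\varepsilon m'-Z>\varepsilon m$$
pool points uncovered. Thus $\mathrm{OPT}<1-\varepsilon$ with probability $1-o(1)$.

The stages before copying take time $N^{O(1)}$, and copying takes time $m^{O(1)}$. ∎
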